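# Continuous Opinion Distributions from Finitely Many Belief Systems in Large Influence Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-dimensional DeGroot model, individuals with different logic matrices may disagree forever. We ask whether a large population then splits into camps or spreads over a continuum of opinions. Finitely many logic matrices are assigned independently at random, and nonzero influence weights are bounded below. Two theorems are proved for equilibria on infinite networks. The first concerns a topic whose logical premises reach a consensus. If network boundaries grow faster than the logarithm of the radius, such a topic either reaches a consensus or has an opinion distribution with a density. The density is smooth if the growth is superlinear. The second concerns all topics at once, for nonsingular logic matrices on any undirected tree of minimum degree at least three. The opinion vector then has a smooth joint density on an affine subspace that can be computed without knowing the network. Neither theorem requires generic parameters, and both transfer to large finite networks with the same local structure. Examples show that fractal distributions and exact opinion clusters can occur when the hypotheses fail.

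## I. Introduction

Agent-based models of opinion dynamics seek to explain how local influence shapes the opinions of a population. In the DeGroot model [1], repeated averaging on a connected network ends in a consensus, and Abelson [2] asked what must be added to obtain lasting disagreement. Bounded confidence [3] and antagonistic ties [4] can produce *weak diversity*, in which the population divides into clusters of equal opinion. It is harder to account for *strong diversity*, in which opinions are spread over a spectrum [5], [6]. The usual explanation is stubborn attachment to initial opinions [7], where the spectrum is typically present in the initial data.

A model for logically interdependent topics was introduced in [8], [9], with each individual's belief system described by a logic matrix. Ye, Liu, Wang, Anderson and Cao [10] showed that heterogeneous logic matrices can prevent a consensus even when nobody is stubborn. They gave necessary and sufficient conditions for consensus on a topic whose premises have reached a consensus, and proposed heterogeneous belief systems as an explanation of strong diversity.

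Their theorems separate consensus from disagreement, while the shape of the disagreement is examined through simulations of six individuals. It is not evident that the proposal holds for a large population. Two belief systems supply only one bit of individuality per person, so one might expect two camps. This is exactly what happens on a complete graph with equal weights. On a line, the opinions can be confined to a fractal set of measure zero.

This paper proves that, on two broad classes of networks, finitely many belief systems do generate a continuum. We assume throughout that belief systems are assigned independently and that nonzero influence weights are bounded below.

Theorem 1 treats a topic whose premises reach a consensus, on a network that may be directed and may have many short cycles. Disagreement has a density whenever boundaries grow faster than logarithmically, as in the square lattice. It has a $C^\infty$ density whenever they grow faster than linearly, as in the cubic lattice.

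Theorem 2 treats all topics simultaneously, allowing circular reasoning, competing signs and cascades of any depth. If the logic matrices are nonsingular and the network is an undirected tree of minimum degree at least three, the opinion vector has a $C^\infty$ density on an explicit affine subspace. Every topic therefore either reaches a consensus or has a smooth distribution. A corollary covers finite networks that are locally tree-like, such as random regular graphs.

Opinion distributions in large populations have been studied for other models. Fraiman, Lin and Olvera-Cravioto [11] obtained limit laws for a single-topic model with media signals on directed random graphs. Cao and Cortez [12] found Bernoulli convolutions and other singular laws in mean-field models.

The closest smoothness results concern linear sums of independent variables, from Jessen and Wintner [13] to Chulaevsky [14], who also observed a contrast between one and several spatial dimensions. Liu [15] and Leckey [16] treated affine distributional fixed-point equations, with full-dimensional support taken as a hypothesis in [16]. Fourier decay for a scalar nonlinear recursion on Galton–Watson trees is studied in [17]. These results do not cover our setting. Opinions depend nonlinearly on the assignment of noncommuting matrices, an arbitrary fixed network satisfies no distributional fixed-point equation, and the dimension of the support has to be found.

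Several ingredients are borrowed. Leaving a sparse set of variables unrevealed is in the spirit of the free sites of Bourgain and Kenig [18]. We also use the Hoeffding decomposition [19], a scale-by-scale test for a density akin to that of [20], and the tree recursion of [21]. Our use of Zariski closures is inspired by [22].

Section II introduces the model and the problem. Section III states and interprets the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

## II. Background and Formal Problem Statement

We write $\mathrm i$ for the imaginary unit. A covector is a row vector, measured in the dual norm, and matrices carry the operator norm. The Fourier transform of a probability measure $\mu$ is $\hat\mu(\xi)=\int e^{\mathrm i\xi z}\,d\mu(z)$.

### A. Graph Theory

An influence network is a finite or countable set $V$ with a row-stochastic matrix $W=(w_{ij})$. Individual $i$ *listens to* $j$ if $w_{ij}>0$, and $d(i,j)$ is the least number of listening steps from $i$ to $j$. The boundary $\partial A$ of $A\subset V$ consists of the individuals outside $A$ to whom some member of $A$ listens. For a fixed individual $o$, define the *boundary profile*
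$$N(r)=\min\{|\partial A| : A\text{ is finite and contains every } j\text{ with } d(o,j)\le r\}.$$

This function is nondecreasing. On the lattice $\mathbb Z^d$ it is at least of order $r^{d-1}$, because each line parallel to the first axis that meets $A$ also meets $\partial A$. It grows exponentially if $|\partial A|\ge c|A|$ for some $c>0$ and all finite $A$.

We call a network a *branching tree* if listening is mutual and, ignoring self-loops, its graph is a tree in which every vertex has at least three neighbours. The degrees may vary, and the weights need not be symmetric.

### B. The Multi-Dimensional DeGroot Model

There are $m$ topics and finitely many *types* $a=1,2,\dots$, each with a logic matrix $C_a=(c_{pq,a})$. Individual $i$ has type $a_i$, and its opinions $x_i(t)\in[-1,1]^m$ obey
$$x_i(t+1)=C_{a_i}\sum_j w_{ij}x_j(t).\tag{1}$$

**Assumption 1.** The matrices $C_a$ have a common zero pattern and positive diagonal entries, and $\sum_q|c_{pq,a}|=1$ for all $p,a$.

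These are the conditions of [10]. The spectral condition also listed there follows from Gershgorin's theorem and $\|C_a\|_\infty=1$.

Topic $p$ *depends on* $q\neq p$ if $c_{pq,a}\ne0$. A topic is *axiomatic* if its strongly connected component in this dependence graph depends on no outside topic, and *derived* otherwise. We suppose that derived topics exist.

By [10, Theorems 2 and 3], on a finite strongly connected network with all $w_{ii}>0$, system (1) converges and every axiomatic topic reaches a consensus. Let $\alpha$ be the vector of these consensus values. The final opinions $z_i$ on the derived topics then satisfy
$$z_i=F_{a_i}\Big(\sum_jw_{ij}z_j\Big),\qquad F_a(z)=D_az+b_a,\qquad b_a=E_a\alpha.\tag{2}$$
Here $D_a$ and $E_a$ consist of the derived rows of $C_a$, restricted to the derived and the axiomatic columns respectively.

To describe large populations, we fix $\alpha$ and study the bounded solution of (2) on an infinite network. Corollary 1 returns to the finite system (1).

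### C. Objective Statement

**Assumption 2.** Every nonzero influence weight is at least $w>0$.

**Assumption 3.** The types $a_i$ are independent, and $\mathbb P(a_i=a)\ge p_0>0$ for all $i,a$.

The types need not be identically distributed, so different communities may favour different belief systems. The network is fixed, and the types are the only source of randomness.

**Objective 1.** Under Assumptions 1–3, find conditions on the network under which failure of consensus forces the law of $z_o$ to have a density, and identify the subspace that carries it.

## III. Main Results

We first locate the possible opinions. We then give one result for general networks and one for general belief systems, and transfer both to finite populations.

### A. Settled and Contested Topics

**Lemma 1.** *Under Assumption 1, there are a norm and a $\theta\in(0,1)$ with $\|D_a\|\le\theta$ for all $a$. Let $f_a$ be the fixed point of $F_a$. Let $U$ be the smallest subspace that contains every $f_a-f_1$ and is invariant under every $D_a$. For any network and any assignment of types, (2) has a unique bounded solution, and every $z_i$ lies in $\mathcal A=f_1+U$.*

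The vector $f_a$ is the conclusion that type $a$ would draw from the axioms in isolation. To compute $U$, start with the span of the $f_a-f_1$ and add images under the $D_a$ until the dimension stops growing. This takes at most $m$ rounds.

**Definition 1.** A topic is *settled* if it is axiomatic or if its coordinate vanishes on $U$. Otherwise it is *contested*.

A settled topic $q$ is in consensus on every network, at a value that we denote by $\alpha_q$.

### B. Disagreement on General Networks

Let $p$ be a derived topic that depends only on settled topics, and put
$$\kappa_a=\frac{\sum_{q\ne p}c_{pq,a}\alpha_q}{\sum_{q\neq p}|c_{pq,a}|}.$$
On a finite strongly connected network with self-loops, $p$ reaches a consensus exactly when $\kappa_a$ is the same for all types present [10, Theorem 4]. Our first result describes the other case.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $p$ be a derived topic that depends only on settled topics, and suppose that the $\kappa_a$ are not all equal. Let $\mu$ be the law of $z_o^p$.*

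1. *If $N(r)/\log r\to\infty$, then $\mu$ has a density.*
2. *If $N(r)/r\to\infty$, then $\mu$ has a $C^\infty$ density.*

If the dependence graph is acyclic and some topic is contested, then a first contested topic in the cascade satisfies the hypotheses on $p$.

### C. The Joint Distribution of All Topics

Further down the cascade, or inside a circular component, influences of opposite signs can cancel. The next theorem shows that on a branching tree they cannot cancel enough to destroy the continuum.

**Theorem 2.** *Let Assumptions 1–3 hold on a branching tree. Suppose that $U\ne\{0\}$ and that each $D_a$ is nonsingular on $U$, which holds if each $C_a$ is nonsingular. Then, for every individual $o$ and every covector $\xi$ on $U$,*
$$\big|\mathbb E\,e^{\mathrm i\xi(z_o-f_1)}\big|\le C\exp(-\|\xi\|^{c}),\tag{3}$$
*where $C,c>0$ depend only on the maps $F_a$, on $w$ and on $p_0$.*

*Consequently, $z_o$ has a $C^\infty$ density with respect to Lebesgue measure on $\mathcal A$, and each derivative is bounded independently of the tree. Every settled topic is in consensus, and every contested topic has a $C^\infty$ density.*

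### D. Finite Populations

Consider (1) on a sequence of strongly connected networks with $n\to\infty$ individuals. Suppose that all $w_{ii}>0$ and that each individual is listened to by a bounded number of others. The $r$-neighbourhood of $i$ consists of the individuals $j$ with $d(i,j)\le r$, together with the weights among them.

**Corollary 1.** *Let Assumptions 1–3 hold with fixed $C_a,w,p_0$. Suppose that the axiomatic consensus converges in probability to a constant vector $\alpha$.*

1. *Suppose that the logic is as in Theorem 2, listening is mutual, and everyone has at least three neighbours. Suppose that, for each $r$, all but $o(n)$ of the $r$-neighbourhoods are trees, ignoring self-loops. Then there are deterministic probability densities $\rho_n$ on $\mathcal A$, with each derivative bounded uniformly in $n$, such that*
$$\frac1n\sum_i\varphi(z_i)-\int_{\mathcal A}\varphi\,\rho_n\longrightarrow0\quad\text{in probability}\tag{4}$$
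*for every Lipschitz function $\varphi$.*

2. *Let $p$ be as in Theorem 1. Fix a family of infinite rooted networks whose profiles have a common lower bound growing faster than $\log r$. Suppose that, for each $r$, all but $o(n)$ of the $r$-neighbourhoods are isomorphic to that of the root in some member of the family. Then (4) holds for the $z_i^p$, with uniformly integrable densities on $\mathbb R$.*

*For every contested topic in case 1, and for $p$ in case 2, the largest fraction of individuals sharing one final opinion tends to zero in probability.*

### E. Discussion and Social Interpretations

Under the hypotheses above, weak diversity is not a possible form of disagreement. An individual's opinion records the belief systems of ever more distant people at ever finer scales. When enough people contribute at each scale, their contributions fill the gaps between camps. The resulting density may still be bimodal or sharply peaked, and the theorems make no claim about its variance.

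Theorem 2 also separates the roles of logic and network. Given the axioms, the logic alone determines which linear relations hold among everyone's final opinions. It thereby fixes the number of ideological dimensions, $\dim U$, which can far exceed the number of belief systems. The tree affects only the density on $\mathcal A$, and cannot confine opinions to a curve or another null subset of $\mathcal A$.

**Remark 1.** After Lemma 1, the proofs use only the form (2), contraction in a common norm, and the stated positivity or nonsingularity. They therefore also apply to the Friedkin–Johnsen model with finitely many types, where $F_a(z)=\lambda_aC_az+(1-\lambda_a)u_a$ and $0<\lambda_a<1$. Theorem 1 corresponds to one topic with prejudices $u_a$ that are not all equal.

## IV. Examples

In each example, topic 1 is the only axiom and $\alpha\ne0$.

**Example 1 (the network matters).** Take the two logic matrices of the space exploration example in [10],
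$$C_\pm=\begin{bmatrix}1&0\\ \pm0.5&0.5\end{bmatrix},$$
and write $\sigma_i=\pm1$ for the types. On a complete graph with equal weights, everyone hears the same average, so there are at most two final opinions.

On $\mathbb Z$, with weight $1/3$ on oneself and on each neighbour, (2) reads $5z_i-z_{i-1}-z_{i+1}=3\alpha\sigma_i$. Hence
$$z_0=\frac{3\alpha}{\sqrt{21}}\sum_{k\in\mathbb Z}\rho^{|k|}\sigma_k,\qquad \rho=\frac{5-\sqrt{21}}2<\frac13 .$$
The support is covered by $2\cdot3^r$ intervals of length $O(\rho^r)$, and so has measure zero. By Theorem 1, the same two belief systems give a density on $\mathbb Z^2$ and a smooth density on $\mathbb Z^3$.

**Example 2 (two types, four dimensions).** The second simulation in [10] uses
$$\begin{bmatrix}1&0&0&0&0\\ s&\lambda&0&0&0\\-0.3&-0.1&0.6&0&0\\0&-0.3&0&0.2&-0.5\\0&-0.5&0&-0.2&0.3\end{bmatrix},\qquad (s,\lambda)=(0.5,0.5)\text{ or }(-0.8,0.2).$$
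The vector $F_2(f_1)-f_1\in U$ is a nonzero multiple of the coordinate vector of topic 2. Applying $D_1$ repeatedly shows that $U$ also contains the vectors
$$(1,3,5),\qquad(0.6,-1.9,0.9),\qquad(0.36,-0.83,0.65)$$
on topics 3–5. Their determinant is $0.244$, so $U=\mathbb R^4$. Both logic matrices are nonsingular. A dispute about a single row thus produces a smooth four-dimensional density on every branching tree satisfying Assumption 2.

**Example 3 (circular logic together with triangles).** Let
$$C_\pm=\begin{bmatrix}1&0&0\\ \pm0.3&0.1&-0.6\\ \pm0.3&-0.6&0.1\end{bmatrix}.$$
These matrices are nonsingular. The solution is $z_i=s_i(1,1)^\top$, where $s_i=-\frac12\sum_jw_{ij}s_j+0.3\alpha\sigma_i$.

Start from the 3-regular tree and add, for each edge $uv$, a vertex $e$ joined to $u$ and $v$. Let $e$ give weight $1/3$ to each of $e,u,v$. Let each original vertex give weight $1/25$ to itself and to each original neighbour, and $7/25$ to each new neighbour.

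The equation at $e$ gives $s_v+7s_e=-s_u+1.8\alpha\sigma_e$. Substituting this into the equation at $u$ shows that $s_u$ is determined by four types. The entire population therefore holds finitely many opinions, although $N(r)$ grows exponentially. Hence the network generality of Theorem 1 cannot be combined with the logical generality of Theorem 2.

**Example 4 (singular logic).** Let
$$D_\pm=\frac14\begin{bmatrix}1&\pm1\\ \pm1&1\end{bmatrix},\qquad b_\pm=\frac\alpha2\begin{bmatrix}1\\ \pm1\end{bmatrix}.$$
Here $U=\mathbb R^2$, but every individual of type $-$ has an opinion in the kernel of $D_+$. If $o$ has type $+$ and all its neighbours have type $-$, then $z_o=w_{oo}D_+z_o+b_+$. The law of $z_o$ has an atom, so nonsingularity cannot be dropped from Theorem 2.

## V. Conclusion

We have shown that finitely many independently assigned belief systems can generate a continuous spectrum of opinions without stubbornness. For a topic with settled premises, this holds on every network with weights bounded below and boundaries growing faster than logarithmically. For nonsingular logic on branching trees, it holds for all contested topics jointly, with a smooth density on an explicit affine subspace. Questions left open include smoothness on the square lattice, the joint law for acyclic logic on networks with short cycles, and networks with unbounded degrees.

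## Appendix

### A. Proof of Lemma 1

Let $c_*$ be the smallest nonzero modulus of an entry of the $C_a$. Every derived topic is linked to an axiomatic one by a chain of at most $m$ dependences, common to all types. In a product of $m$ stochastic matrices $|C_a|$, each derived row therefore puts mass at least $c_*^m$ on axiomatic topics. Hence every product of $m$ matrices $D_a$ has infinity norm at most $\theta^m:=1-c_*^m$. The required norm is
$$\|z\|=\sup_{t\ge0}\ \max_{a_1,\dots,a_t}\theta^{-t}\|D_{a_1}\cdots D_{a_t}z\|_\infty .$$

The right side of (2) is now a contraction on bounded families, which gives existence and uniqueness. Finally,
$$F_a(f_1+u)=f_1+D_au+(I-D_a)(f_a-f_1),\tag{5}$$
so this contraction preserves families with values in $\mathcal A$. ∎

### B. Preliminary Results

Let $(i_t)$ be the Markov chain with transition matrix $W$ started at $i$, and let $\mathbf E_i$ denote expectation over this walk with the types fixed. For $S\subset V$, let $\tau\ge0$ be the hitting time of $S$. Put $\Pi_t=D_{a_{i_0}}\cdots D_{a_{i_{t-1}}}$, with $\Pi_0=I$, and define
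$$H^S(i,s)=\mathbf E_i[\Pi_\tau;\ \tau<\infty,\ i_\tau=s],\qquad \beta^S(i)=\mathbf E_i\sum_{t<\tau}\Pi_tb_{a_{i_t}}.$$
These quantities depend only on the types of individuals that the walk can visit before time $\tau$. Iterating (2) at those individuals gives
$$z_i=\beta^S(i)+\sum_{s\in S}H^S(i,s)z_s.\tag{6}$$
The same identity holds for any bounded family satisfying (2) at those individuals. In particular, $\beta^S$ is the bounded solution outside $S$ that vanishes on $S$.

With $R=\max_a\|b_a\|/(1-\theta)$, we have $\|z_i\|\le R$ and $\|\beta^S(i)\|\le R$. Since $\|\Pi_t\|\le\theta^t$, for $S_0\subseteq S$ we also have
$$\sum_{s\in S_0}\|H^S(i,s)\|\le\theta^{d(i,S_0)},\qquad \|H^S(i,s)\|\le g(i,s):=\sum_{t\ge0}\theta^t(W^t)_{is}.\tag{7}$$
Each row of $g$ sums to $1/(1-\theta)$. If every walk from $i$ hits $S$ no later than $S'$, the strong Markov property gives
$$H^{S'}(i,s')=\sum_{s\in S}H^S(i,s)H^{S'}(s,s').\tag{8}$$

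Both main proofs reveal types in finitely many steps, each chosen using only the types already seen. There are countably many possible revealed sets, and the event that a given set is revealed depends only on the types in it. Conditionally on the revealed data, the remaining types are therefore independent and have their original laws.

The next lemma controls the interaction between unrevealed types. Its smallness condition does not depend on their number.

**Lemma 2.** *Let $(\omega_j)_{j\in J}$ be finitely many independent random variables. Let the vector $\zeta_j$ and the matrices $T_{jk}$ be functions of $\omega_j$, with $\|\zeta_j\|\le R$ and $\sum_k\|T_{jk}\|\le\varepsilon$. Suppose that $z_j=\zeta_j+\sum_kT_{jk}z_k$. Let $h_j$ be fixed covectors with $\|h_j\|\le1/R$ and $\operatorname{Var}(h_j\zeta_j)\ge\delta>0$. If $\varepsilon\le\delta/128$, then*
$$\Big|\mathbb E\exp\Big(\mathrm i\sum_jh_jz_j\Big)\Big|\le2e^{-\delta|J|/16}.$$

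*Proof.* We may assume $J\neq\emptyset$, so that $\delta\le1$. Put $\phi_j=e^{\mathrm ih_j\zeta_j}$ and $m_j=\mathbb E\phi_j$. Applying $1-\cos u\ge u^2/3$, valid for $|u|\le2$, to the difference of two independent copies of $h_j\zeta_j$ gives $1-|m_j|^2\ge\delta/2$.

The product $\phi=\prod_j\phi_j$ has the orthogonal decomposition
$$\phi=\sum_{B\subseteq J}\phi_B,\qquad\phi_B=\prod_{j\in B}(\phi_j-m_j)\prod_{j\notin B}m_j.$$
For every $k\ge0$,
$$\sum_{|B|\le2k}\mathbb E|\phi_B|^2\le4^k\sum_B2^{-|B|}\,\mathbb E|\phi_B|^2=4^k\prod_j\frac{1+|m_j|^2}2\le4^ke^{-\delta|J|/4}.\tag{9}$$

By the Neumann series, $\sum_jh_jz_j=\sum_jh_j\zeta_j+\sum_{l\ge1}A_l$, where $A_l=\sum_jh_j(T^l\zeta)_j$. We have $|A_l|\le|J|\varepsilon^l$. Moreover, $A_l$ is a sum of terms that each involve at most $l+1\le2l$ of the variables $\omega_j$.

Write
$$\exp\Big(\mathrm i\sum_{l\ge1}t^lA_l\Big)=\sum_{k\ge0}G_kt^k .$$
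Cauchy's estimate on $|t|=4$ gives $|G_k|\le4^{-k}e^{8\varepsilon|J|}\le4^{-k}e^{\delta|J|/16}$. Each $G_k$ is a sum of terms involving at most $2k$ variables, so $\mathbb E[\phi_BG_k]=0$ when $|B|>2k$. By (9) and the Cauchy–Schwarz inequality,
$$|\mathbb E[\phi G_k]|\le2^{-k}e^{-\delta|J|/16}.$$
Summing over $k$ completes the proof. ∎

### C. Proof of Theorem 1

The equation for topic $p$ is the scalar case of (2), with $F_a(z)=\lambda_az+(1-\lambda_a)\kappa_a$ and $\lambda_a=c_{pp,a}\in(0,1)$. After an affine change of scale, $\min\kappa_a=0$ and $\max\kappa_a=1$. Then $0\le z_i\le1$, all $H^S$ and $\beta^S$ are nonnegative, and telescoping gives $\beta^S(i)+\sum_sH^S(i,s)\le1$. Set
$$\theta=\max_a\lambda_a,\quad \gamma=w\min_a\lambda_a,\quad K=\frac2{1-\theta},\quad\delta=\Big(\frac{p_0(1-\theta)\gamma}{4K}\Big)^2,\quad\varepsilon=\frac\delta{128}.$$
Fix an integer $k\ge1$ and put $\eta=2^{-k-1}/K$.

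*Step 1: finding many individuals of influence about $\eta$.* For a revealed set $A$ and $j\notin A$, let $h(j)=H^{V\setminus A}(o,j)$. Start with $A=\emptyset$. While some $j\notin A$ has $h(j)>\eta$, reveal the first such $j$ in a fixed ordering and add it to $A$.

By (8), this increases every remaining $h(l)$ by a nonnegative amount, which is at least $\gamma\eta$ if $j$ listens to $l$. By (7), the total $\sum_lh(l)$ falls by at least $(1-\theta)\eta$. The procedure therefore stops. At that time $h$ is supported on $\partial A$, and
$$\gamma\eta\le h(j)\le\eta\qquad(j\in\partial A).$$

Let $r_k=k\log2/\log(1/\gamma)$. If a path from $o$ of length at most $r_k$ left $A$, its first vertex outside $A$ would have $h\ge2^{-k}>\eta$. Hence $|\partial A|\ge N(r_k)$.

*Step 2: thinning.* Put $u(j)=\sum_sh(s)g(s,j)$. Since $\sum_ju(j)\le K\eta|\partial A|/2$, at least half of the members of $\partial A$ satisfy $u(j)\le K\eta$.

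Select each of these independently with probability $\varepsilon(1-\theta)/2$. Discard a selected $j$ if the sum of $g(j,l)$ over the other selected $l$ exceeds $\varepsilon$. By Markov's inequality, a selected individual survives with probability at least $1/2$. There is thus a set $J\subseteq\partial A$, which we fix as a function of the revealed data, such that
$$|J|\ge\frac{\varepsilon(1-\theta)}8N(r_k),\qquad u(j)\le K\eta,\qquad\sum_{l\in J\setminus\{j\}}g(j,l)\le\varepsilon\quad(j\in J).\tag{10}$$

Now reveal every type outside $J$. By (7) and (8),
$$\gamma\eta\le h(j)\le H^J(o,j)\le u(j)\le K\eta\qquad(j\in J).\tag{11}$$

*Step 3: each remaining type matters.* Put $\zeta_j=\beta^{J\setminus\{j\}}(j)$. For $l\ne j$ put $T_{jl}=H^{J\setminus\{j\}}(j,l)$, and let $T_{jj}=0$. Given the revealed data, these depend only on $a_j$. By (6), $z_j=\zeta_j+\sum_lT_{jl}z_l$, and by (10), $\sum_lT_{jl}\le\varepsilon$.

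We also have $\zeta_j=F_{a_j}(\Gamma\zeta_j+\beta)$, where
$$\Gamma=\sum_lw_{jl}H^J(l,j),\qquad \beta=\sum_lw_{jl}\beta^J(l).$$
These two numbers are known and nonnegative, and $\Gamma+\beta\le1$. Let $\zeta^+$ and $\zeta^-$ be the values of $\zeta_j$ for a type with $\kappa_a=1$ and a type with $\kappa_a=0$. Then
$$\zeta^+\ge1-\theta+\theta(\Gamma\zeta^++\beta),\qquad\zeta^-\le\theta(\Gamma\zeta^-+\beta).$$
Thus $\zeta^+-\zeta^-\ge1-\theta$, and $\operatorname{Var}\zeta_j\ge p_0^2(1-\theta)^2$.

Let $\nu$ be the conditional law of $z_o=\beta^J(o)+\sum_jH^J(o,j)z_j$. If $2^{k-1}\le|t|\le2^{k+1}$, then by (11) the numbers $h_j=tH^J(o,j)$ satisfy $\gamma/(4K)\le|h_j|\le1$. Lemma 2, with $R=1$, gives
$$|\hat\nu(t)|\le2e^{-\delta|J|/16}\qquad(2^{k-1}\le|t|\le2^{k+1}).\tag{12}$$

Averaging and using (10), we obtain $|\hat\mu(t)|\le2e^{-cN(r_k)}$ on this range. If $N(r)/r\to\infty$, then $\hat\mu$ decays faster than every power. Fourier inversion proves Statement 2.

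*Step 4: the density under slower growth.* Choose a Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_k(x)=2^k\chi(2^kx)$ and $\psi_k=\chi_k-\chi_{k-1}$. The transform of $\psi_k$ is supported in the range of (12), so
$$\|\psi_k*\nu\|_\infty\le C2^ke^{-\delta|J|/16}.$$

By (11), $\nu$ is supported in an interval of length at most $2^{-k}|J|$. The integral of $|\psi_k*\nu|$ over points farther than $2^{-k}L$ from that interval is at most $C/L$. Hence
$$\|\psi_k*\nu\|_1\le C(|J|+2L)e^{-\delta|J|/16}+C/L.$$
Take $L=e^{\delta|J|/32}$, average, and use (10). This yields
$$\|\psi_k*\mu\|_1\le Ce^{-cN(r_k)},\tag{13}$$
with constants that depend on the network only through $w$.

If $N(r)/\log r\to\infty$, the right side is summable in $k$. Then $\chi_k*\mu$ converges in $L^1$. It also converges weakly to $\mu$, so $\mu$ has a density. ∎

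### D. Analysis for Section III-C

Move the origin to $f_1$ and identify $U$ with $\mathbb R^\ell$. By (5), the maps still have the form $F_a(z)=D_az+b_a$, now with $b_1=0$ and every $D_a$ invertible. We define $R$ using these new $b_a$. Since $(I-D_a)^{-1}$ is a polynomial in $D_a$, no proper subspace contains all the $b_a$ and is invariant under all the $D_a$. Put
$$D=D_1,\qquad X_a=D^{-1}-D_a^{-1},\qquad y_a=D_a^{-1}b_a.$$

A *branch* is the part of a branching tree on one side of an edge, together with the weights assigned by its members. Its root $v$ has a parent outside the branch, and every vertex has at least two children. If $j$ has parent $u$, then (6) gives $z_j=\Gamma_jz_u+\beta_j$, with $\|\Gamma_j\|\le\theta$. The *response* $M_j=(\Gamma_j,\beta_j)$ depends only on the types in the branch rooted at $j$.

**Lemma 3.** *There is a $\delta_0>0$, depending only on the $F_a$, $w$ and $p_0$, with the following property. Take any branch with root $v$, and any fixed $\Gamma,\beta$ with $\|\Gamma\|\le\theta$ and $\|\beta\|\le R$. Let $\zeta$ solve*
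$$\zeta=\Gamma_v(\Gamma\zeta+\beta)+\beta_v.\tag{14}$$
*Then $\operatorname{Var}(h\zeta)\ge\delta_0\|h\|^2$ for every covector $h$.*

*Proof.* Call two branches close if they have the same shape and nearly the same weights to a large depth. By Assumption 2, the branches form a compact space. Up to an error $O(\theta^n)$, a response depends only on the first $n$ generations, and it depends continuously on their weights. All spans and Zariski closures below are taken over $\mathbb C$.

Solving (2) at $j$ gives
$$M_j=\Phi_j\Big((X_{a_j},y_{a_j})+\sum_{k\text{ child of }j}w_{jk}M_k\Big),\tag{15}$$
where
$$\Phi_j(X,y)=\big(w_{ju}(D^{-1}-w_{jj}I-X)^{-1},\ (D^{-1}-w_{jj}I-X)^{-1}y\big).$$
The map $\Phi_j$ is an isomorphism between Zariski open sets. Its domain contains every argument that occurs in (15), because the matrix being inverted has the form $D_a^{-1}(I-D_aB)$ with $\|B\|\le1$.

When all types equal $1$, the response is $(\bar\Gamma_j,0)$, where $\bar\Gamma_j$ is an invertible element of the commutative algebra $\mathcal B=\mathbb C[D]$. We call this the *base point*. Perturbing the argument of $\Phi_j$ there by $(X,y)$ changes its value by
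$$w_{ju}^{-1}\big(\bar\Gamma_jX\bar\Gamma_j,\ \bar\Gamma_jy\big)+w_{ju}^{-2}\big(\bar\Gamma_jX\bar\Gamma_jX\bar\Gamma_j,\ \bar\Gamma_jX\bar\Gamma_jy\big)+\cdots.\tag{16}$$

Let $Z_j$ be the Zariski closure of the set of values of $M_j$. Let $Z_j'$ be the Zariski closure of the set of arguments in (15). Let $L_j$ and $L_j'$ be the direction spaces of their affine hulls, and let $Y_j$ and $Y_j'$ be the projections of these onto the second component. Thus $Y_j$ is the span of the values of $\beta_j$.

*Step 1: every branch has a sub-branch on which these closures are affine.* Define the size of an algebraic set to be the pair consisting of its dimension and its number of irreducible components of that dimension. Order sizes lexicographically.

The sets $Z_j$ and $Z_j'$ have equal size, and $Z_j'$ contains a translate of $w_{jk}Z_k$ for each child $k$. Sizes therefore do not increase down the branch, and they are constant below a vertex of least size.

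Let $j$ be such a vertex or one of its descendants, and let $k,k'$ be distinct children of $j$. Let $\tilde Z_k$ be the union of the top-dimensional components of $Z_k$. For every value $t$ of the sum of the terms other than $w_{jk}M_k$ in (15), the set $w_{jk}\tilde Z_k+t$ lies in $Z_j'$. By equality of sizes, it is the entire top-dimensional part of $Z_j'$. In particular, it does not depend on $t$.

The translations that preserve an algebraic set form a Zariski closed additive group, hence a linear subspace. So $\tilde Z_k$ is invariant under translation by $L_{k'}$ and by every $(X_a,y_a)$. It follows that
$$\dim Z_k\ge\dim L_{k'}\ge\dim Z_{k'}=\dim Z_k .$$
Thus $Z_{k'}$ equals its affine hull. By symmetry, so does $Z_k$, and $L_k=L_{k'}$.

Consequently, the branch rooted at any child of $j$ is *flat*, in the following sense. At each of its vertices $i$, the sets $Z_i$ and $Z_i'$ are affine and of equal dimension, $L_i'$ contains every $(X_a,y_a)$, and $L_k=L_i'$ for each child $k$ of $i$. Sub-branches of a flat branch are flat.

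In a flat branch, each homogeneous term of (16) lies in $L_j$ whenever $(X,y)\in L_j'$. The linear term is injective, and hence onto $L_j$. This gives the first relation below, and the quadratic term then gives the second:
$$L_j=\{(\bar\Gamma_jX\bar\Gamma_j,\bar\Gamma_jy):(X,y)\in L_j'\},\qquad X\bar\Gamma_jy\in Y_j'\ \text{ for all }(X,y)\in L_j'.\tag{17}$$

*Step 2: a uniform bound.* In any branch with root $v$, let $k$ be the root of a flat sub-branch at depth $n$, and give type $1$ to everyone outside that sub-branch. Then $M_v$ is a rational function of $M_k$, which maps $Z_k$ into $Z_v$ near the base point. By (16), its derivative there is a positive multiple of
$$(X,y)\mapsto(PXP,Py),\qquad P\in\mathcal B\text{ invertible},\quad\|P\|\le\theta^n.\tag{18}$$
Hence $\dim Y_k\le\dim Y_v$.

Call a branch *minimal* if $\dim Y_v$ takes its least possible value $\ell_0$. We have just shown that some flat branch has only minimal sub-branches. Minimal branches form a closed set, because linear independence persists under small perturbations.

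We claim that there is a constant $C_0$ such that, in every minimal branch,
$$\text{each }y\in Y_v\text{ has a lift }(X,y)\in L_v\text{ with }\|X\|\le C_0\|y\|.\tag{19}$$
For one minimal branch, choose $\ell_0$ assignments whose vectors $\beta_v$ form a basis of $Y_v$. In nearby minimal branches, assignments that agree with these to a large depth give uniformly independent vectors, which again form a basis. Their lifts $(\Gamma_v-\bar\Gamma_v,\beta_v)$ are bounded. This proves (19) locally, and compactness makes it uniform.

*Step 3: $\ell_0=\ell$.* Work in a flat branch with root $v$, all of whose sub-branches are minimal. For a descendant $k$, let $Q_k$ be the product of the $\bar\Gamma_j$ along the path from $k$ to $v$, including $k$ and excluding $v$. Put $Q_v=I$. Then $\|Q_k\|\le\theta^{d(k,v)}$, and by (17),
$$L_v'=\{(Q_kXQ_k,Q_ky):(X,y)\in L_k'\}.\tag{20}$$

The matrices $Q_k$ span $\mathcal B$. To see this, note that $Q_k=H^{\{v\}}(k,v)$ at the base point, so $D^{-1}Q_k=\sum_lw_{kl}Q_l$ for $k\ne v$. Let $\mathcal S_k$ be the span of the $Q_l$ over the branch rooted at $k$, and choose $k$ to minimise its dimension. For a child $k'$, we have $\mathcal S_{k'}=\mathcal S_k$ and $D^{-1}\mathcal S_{k'}\subseteq\mathcal S_k$. So $\mathcal S_k$ is an ideal of $\mathcal B$. It contains the invertible matrix $Q_k$, and therefore equals $\mathcal B$.

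Let $\mathcal Y=\{y:\mathcal By\subseteq Y_v'\}$. This space is $\mathcal B$-invariant, and by (20) it lies in every $Y_k'$. It contains each $y_a$, because $Q_ky_a\in Y_v'$ for all $k$. We shall show that it is also invariant under each $X_a$.

Let $\xi$ be a covector annihilating $Y_v'$. Polarising the second relation in (17) gives
$$\xi X\bar\Gamma_v\tilde y=-\xi\tilde X\bar\Gamma_vy\qquad\text{for }(X,y),(\tilde X,\tilde y)\in L_v'.$$
The left side does not involve $\tilde X$, and the right side does not involve $X$. Their common value is thus a well-defined antisymmetric bilinear form $\Omega(y,\tilde y)$, which we restrict to $\mathcal Y$.

Given $y,\tilde y\in\mathcal Y$, use (19) at a child of $k$ to lift $y$ to $(X,y)\in L_k'$. By (20) and the commutativity of $\mathcal B$,
$$|\Omega(Q_ky,Q_k^{-1}\tilde y)|=|\xi Q_kX\bar\Gamma_v\tilde y|\le C\theta^{d(k,v)}\|y\|\|\tilde y\|.$$
Let $\mathcal O_k$ be the operator on bilinear forms that substitutes $Q_k$ in the first argument and $Q_k^{-1}$ in the second. As $k$ descends, $\mathcal O_k\Omega\to0$. By antisymmetry, $\mathcal O_k^{-1}\Omega\to0$ as well.

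Suppose that $\Omega\ne0$. The commutative algebra $\mathcal B\otimes\mathcal B$ acts on bilinear forms on $\mathcal Y$, and the submodule generated by $\Omega$ contains a common eigenvector $\Omega'$. By commutativity, $\mathcal O_k^{\pm1}\Omega'\to0$. Then the eigenvalue of $\mathcal O_k$ on $\Omega'$ and its reciprocal both tend to zero, which is impossible. Hence $\Omega=0$.

Since $\xi$ was arbitrary and $\bar\Gamma_v\mathcal Y=\mathcal Y$, we have $X\mathcal Y\subseteq Y_v'$ whenever $(X,y)\in L_v'$ and $y\in\mathcal Y$. Applying this to $(Q_kX_aQ_k,Q_ky_a)$ gives $Q_kX_a\mathcal Y\subseteq Y_v'$ for every $k$. As the $Q_k$ span $\mathcal B$, this means that $X_a\mathcal Y\subseteq\mathcal Y$.

Thus $\mathcal Y$ is invariant under each $D_a^{-1}=D^{-1}-X_a$, hence under each $D_a$, and it contains each $b_a=D_ay_a$. So $\mathcal Y=\mathbb C^\ell$ and $\ell_0=\ell$. In particular, (19) holds in every branch for every $y$.

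*Step 4: the variance bound.* Fix a branch, a pair $(\Gamma,\beta)$ and a unit covector $h$. Suppose that $h\zeta$ is the same for all assignments.

Choose $k$ at depth $n$ as in Step 2. As a rational function of $M_k$, the quantity $h\zeta$ is constant on the affine space $Z_k$ near the base point. Differentiating (14) and using (18) gives
$$h'(XPx+y)=0\quad\text{for all }(X,y)\in L_k,\qquad h'=h(I-\bar\Gamma_v\Gamma)^{-1}P\ne0.$$
Here $x$ is the value of $\Gamma\zeta+\beta$ at the base point, which does not depend on $k$. Take a unit vector $y$ with $|h'y|=\|h'\|$, and lift it by (19). We obtain $1\le C\theta^n\|x\|$. This fails for large $n$, and flat sub-branches occur at arbitrarily large depth.

So two assignments give different values of $h\zeta$. Half of this gap persists for nearby branches, pairs $(\Gamma,\beta)$ and covectors $h$, and for all assignments that agree with these two to some fixed depth. By Assumption 3, both resulting events have probability bounded below. The variance is therefore locally bounded away from zero, and compactness gives $\delta_0$. ∎

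### E. Proof of Theorem 2

We keep the coordinates of Appendix D and root the tree at $o$. Put $\gamma=w/(2\max_a\|D_a^{-1}\|)$.

If $v\notin S$ is adjacent to $v'\in S$, a walk from $v$ can first reach $v'$ only along their common edge. Summing over returns to $v$ gives
$$H^S(v,v')=w_{vv'}(I-B)^{-1}D_{a_v},\qquad\|B\|\le\theta.$$
Hence $\|hH^S(v,v')\|\ge\gamma\|h\|$. Now let $v'\in S$ be any vertex such that the path from $v$ to $v'$ meets $S$ only at $v'$. Splitting the walk at its first visits to the successive vertices of that path gives
$$\|hH^S(v,v')\|\ge\gamma^{d(v,v')}\|h\|.\tag{21}$$

Put $\delta=\delta_0\gamma^2/(4R^2)$. Choose an integer $C_1$ so that, for all $q\ge0$ and $s=C_1(q+1)$,
$$2^q\theta^s\le\min\{\gamma(1-\theta)/2,\ \delta/128\}.\tag{22}$$
It suffices to prove (3) for large $\|\xi\|$. Let $q$ be the largest integer with $\gamma^{q+s}\|\xi\|>1/R$. Then $2^q\ge\|\xi\|^{c'}$ for a constant $c'>0$.

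*Step 1: equalising the influences.* Choose $2^q$ vertices at depth $q$ and a descending ray from each. Let $v_j$ be the vertex at depth $q+s$ on the $j$th ray, and let $S$ be the set of the $v_j$. Reveal all types outside the branches rooted at the $v_j$. The covectors $h_j=\xi H^S(o,v_j)$ are then known.

While $\max_j\|h_j\|>1/R$, take the first index $j$ attaining the maximum. Replace $v_j$ by the next vertex $v_j'$ on its ray, and reveal the types in the branch at $v_j$ that are outside the branch at $v_j'$. If $S'$ is the new set, (8) gives
$$h_j'=h_jH^{S'}(v_j,v_j'),\qquad h_k'=h_k+h_jH^{S'}(v_j,v_k)\quad(k\ne j).$$
Vertices on different rays remain at distance at least $s$. By (7) and (21), a move of index $j$ therefore satisfies
$$\|h_j'\|\ge\gamma\|h_j\|,\qquad\|h_k'-h_k\|\le\theta^s\|h_j\|\quad(k\neq j),$$
and it lowers $\sum_k\|h_k\|$ by at least $(1-\theta)\|h_j\|$. The procedure thus stops. Every index moves at least once, since otherwise (21) would give $\|h_j\|\ge\gamma^{q+s}\|\xi\|>1/R$ at the end.

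Let $M>1/R$ be the norm of $h_j$ just before its last move. At that time $\sum_k\|h_k\|\le2^qM$. The norms of all covectors moved later therefore sum to at most $2^qM/(1-\theta)$. By (22), the final value of $h_j$ satisfies
$$\frac1R\ge\|h_j\|\ge\gamma M-\frac{\theta^s2^qM}{1-\theta}\ge\frac\gamma{2R}.\tag{23}$$

*Step 2: decoupling.* Condition on the revealed data, and let $\omega_j$ be the assignment in the branch at the final $v_j$. Put
$$\zeta_j=\beta^{S\setminus\{v_j\}}(v_j),\qquad T_{jk}=H^{S\setminus\{v_j\}}(v_j,v_k)\quad(k\ne j),\qquad T_{jj}=0.$$
These depend only on $\omega_j$. By (6), $z_{v_j}=\zeta_j+\sum_kT_{jk}z_{v_k}$. By (7) and (22), $\sum_k\|T_{jk}\|\le\theta^s\le\delta/128$.

If $u$ is the parent of $v_j$, then $\zeta_j$ solves (14) with the known values $\Gamma=H^S(u,v_j)$ and $\beta=\beta^S(u)$. Lemma 3 and (23) give $\operatorname{Var}(h_j\zeta_j)\ge\delta$.

Finally, $\xi z_o=\xi\beta^S(o)+\sum_jh_jz_{v_j}$, and the first term is known. Applying Lemma 2 and averaging over the revealed data, we obtain
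$$|\mathbb Ee^{\mathrm i\xi z_o}|\le2\exp(-\delta2^q/16)\le2\exp(-\delta\|\xi\|^{c'}/16).$$
This proves (3) for any $c\in(0,c')$. Fourier inversion gives the joint density and the uniform bounds on its derivatives. The coordinate of a contested topic is a nonzero covector on $U$, and restricting (3) to its multiples gives that topic a $C^\infty$ density. ∎

### F. Proof of Corollary 1

The solution of (2) is linear in the axiomatic consensus, with a bound independent of the network. We may therefore replace that consensus by its limit $\alpha$.

Take $S=\emptyset$ in (6) and truncate the series after $r$ steps. Up to an error $O(\theta^r)$, the opinion $z_i$ is a function of the types and weights in the $r$-neighbourhood of $i$. For fixed $r$, each neighbourhood meets a bounded number of others, so the empirical average of $\varphi$ over the truncated opinions has variance $O(1/n)$. Letting $n\to\infty$ and then $r\to\infty$ shows that
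$$\frac1n\sum_i\big(\varphi(z_i)-\mathbb E\varphi(z_i)\big)\to0\quad\text{in probability}.$$

Choose $r_n\to\infty$ slowly enough that all but $o(n)$ of the $r_n$-neighbourhoods occur in infinite networks of the required kind. In case 1, the universal cover of the finite network serves for this purpose. Give each infinite network the matching type distributions on that neighbourhood, and uniform ones elsewhere. The expectation of $\varphi$ at its root then differs from $\mathbb E\varphi(z_i)$ by $O(\theta^{r_n})$. Taking $\rho_n$ to be the average of the root densities proves (4).

In case 1, the derivative bounds of Theorem 2 are preserved by averaging. In case 2, (13) holds for every $\rho_n$ with one summable sequence $(e_l)$ on the right. For a measurable set $B$ of Lebesgue measure $|B|$ and any $k$,
$$\int_B\rho_n\le\|\chi_k\|_\infty|B|+\sum_{l>k}e_l,$$
which gives uniform integrability.

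In both cases, the relevant one-topic densities give uniformly small mass to short intervals. Cover $[-1,1]$ by finitely many short intervals, and apply (4) to Lipschitz majorants of their indicators. This shows that the largest fraction sharing one opinion tends to zero. ∎

## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, pp. 118–121, 1974.

[2] R. P. Abelson, "Mathematical models of the distribution of attitudes under controversy," in *Contributions to Mathematical Psychology*, 1964.

[3] R. Hegselmann and U. Krause, "Opinion dynamics and bounded confidence models, analysis, and simulation," *J. Artif. Soc. Soc. Simul.*, vol. 5, no. 3, 2002.

[4] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, pp. 935–946, 2013.

[5] M. Mäs, A. Flache and J. A. Kitts, "Cultural integration and differentiation in groups and organizations," in *Perspectives on Culture and Agent-based Simulations*, Springer, 2014, pp. 71–90.

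[6] P. Duggins, "A psychologically-motivated model of opinion change with applications to American politics," *J. Artif. Soc. Soc. Simul.*, vol. 20, no. 1, 2017.

[7] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, pp. 193–206, 1990.

[8] S. E. Parsegov, A. V. Proskurnikov, R. Tempo and N. E. Friedkin, "Novel multidimensional models of opinion dynamics in social networks," *IEEE Trans. Autom. Control*, vol. 62, pp. 2270–2285, 2017.

[9] N. E. Friedkin, A. V. Proskurnikov, R. Tempo and S. E. Parsegov, "Network science on belief system dynamics under logic constraints," *Science*, vol. 354, pp. 321–326, 2016.

[10] M. Ye, J. Liu, L. Wang, B. D. O. Anderson and M. Cao, "Consensus and disagreement of heterogeneous belief systems in influence networks," arXiv:1812.05138, 2018.

[11] N. Fraiman, T.-C. Lin and M. Olvera-Cravioto, "Opinion dynamics on directed complex networks," arXiv:2209.00969.

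[12] F. Cao and R. Cortez, "Fractal opinions among interacting agents," arXiv:2408.01624; "The fractal geometry of opinion formation," arXiv:2601.21023.

[13] B. Jessen and A. Wintner, "Distribution functions and the Riemann zeta function," *Trans. Amer. Math. Soc.*, vol. 38, pp. 48–88, 1935.

[14] V. Chulaevsky, "Universality of smoothness of density of states in arbitrary higher-dimensional disorder under non-local interactions I," arXiv:1604.08534.

[15] Q. Liu, "Asymptotic properties and absolute continuity of laws stable by random weighted mean," *Stochastic Process. Appl.*, vol. 95, pp. 83–107, 2001.

[16] K. Leckey, "On densities for solutions to stochastic fixed point equations," arXiv:1604.05787.

[17] "Sharp threshold for the emergence of absolutely continuous spectrum in Galton–Watson trees," arXiv:2612.26946, 2026.

[18] J. Bourgain and C. E. Kenig, "On localization in the continuous Anderson–Bernoulli model in higher dimension," *Invent. Math.*, vol. 161, pp. 389–426, 2005.

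[19] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, pp. 293–325, 1948.

[20] A. Debussche and M. Romito, "Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise," *Probab. Theory Related Fields*, vol. 158, pp. 575–596, 2014.

[21] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, "A selfconsistent theory of localization," *J. Phys. C*, vol. 6, pp. 1734–1752, 1973.

[22] I. Ya. Goldsheid and G. A. Margulis, "Lyapunov indices of a product of random matrices," *Russian Math. Surveys*, vol. 44, no. 5, pp. 11–71, 1989.
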